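# FUSED LASSO WITHOUT CONVEXITY: A SHARP CONDITION AND A COMPLEXITY DICHOTOMY FOR THE TWO STEP PROCEDURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bayram, Chen and Selesnick showed that the fused lasso with a non-convex coordinatewise penalty is solved by TV denoising followed by thresholding, as long as the total cost stays strongly convex. We replace convexity by an inequality that involves copying one sample onto a neighbor. This yields global minimizers, on any graph, for arbitrary coordinatewise penalties and for many non-separable ones. A converse shows that the inequality is sharp. For lower semi-continuous penalties that depend only on the histogram of the signal, we then prove a dichotomy. Either the two steps are exact on every graph, or the problem is NP-hard, even up to an additive error of $N^{1-\gamma}$ on $N$ samples, for any $\gamma>0$.

***Index Terms***— Fused lasso, non-convex penalty, proximity operator, total variation, complexity dichotomy.

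## 1. INTRODUCTION

Let $y\in\mathbb R^N$ be a noisy measurement of a sparse, piecewise constant signal. The fused lasso [16] and its variants estimate the signal by minimizing

$$C_y(x)=\tfrac12\|y-x\|_2^2+\mathrm{TV}(x)+R(x),\tag{1}$$

where $R$ is a penalty and

$$\mathrm{TV}(x)=\sum_{\{i,j\}\in E}w_{ij}\,|x_i-x_j|\tag{2}$$

is the total variation on a graph with edge set $E$ and weights $w_{ij}>0$. Time series correspond to the *chain*, whose edges $\{i,i+1\}$ have a common weight $\lambda_1$. For $R=\lambda_2\|\cdot\|_1$, Friedman et al. [5] found that the following procedure minimizes (1).

(i) Compute $\hat z=\operatorname{argmin}_z\frac12\|y-z\|_2^2+\mathrm{TV}(z)$.

(ii) Choose a point of $T(\hat z)$, where

$$T(z)=\operatorname*{argmin}_x Q_z(x),\qquad Q_z(x)=\tfrac12\|z-x\|_2^2+R(x).\tag{3}$$

Bayram, Chen and Selesnick [1] proved that, on the chain, the procedure remains valid for $R(x)=\sum_i\phi(x_i)$ if $\phi(t)+\alpha t^2/2$ is convex for some $\alpha<1$. Yu [17] proved it on any graph for convex, permutation invariant $R$ (see also [15]). Parekh and Selesnick [14] made the penalty on the differences non-convex as well, and solved that problem iteratively. In each of these results the total cost is convex. This excludes, for instance, the $\ell_0$ penalty and $\sqrt{|t|}$.

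Some cases with a non-convex cost are also understood. The level sets of $\hat z$ solve binary labeling problems [9, 3], so that TV denoising over a finite alphabet amounts to rounding $\hat z$. On trees, dynamic programming handles non-convex piecewise quadratic terms, although the number of pieces may grow exponentially [12]. In binary labeling, concave functions of the label count are tractable [11], whereas prescribing the count is NP-hard [8, 13].

These facts raise two questions. For which penalties do the two steps reach a global minimum? And when they do not, can another efficient algorithm take their place? Proposition 1 addresses the first question with an inequality that needs neither convexity nor separability. The result of [1] is a special case. Proposition 2 settles the second question for non-negative, lower semi-continuous functions of the histogram. Unless P = NP, a penalty of this kind for which the two steps fail admits no polynomial time algorithm on general graphs. To our knowledge, both propositions are new.

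### Outline

Section 2 gives the condition on $R$ and its converse. The dichotomy is proved in Section 3. Section 4 works through three examples, and Section 5 discusses the scope of the results.

## 2. EXTENSION TO NON-CONVEX COST FUNCTIONS

Call $R:\mathbb R^N\to(-\infty,\infty]$ *admissible* if it is lower semi-continuous (lsc), it is finite at some constant vector, and $R+\frac\alpha2\|\cdot\|_2^2$ is bounded below for some $\alpha<1$. Then $C_y$ attains its minimum and $T(z)$ is non-empty and compact.

The two step procedure is *exact* on a weighted graph if, for every $y$, the set $T(\hat z)$ contains a global minimizer of $C_y$. Our negative results refute even this weak property, while the positive ones also say which point to choose.

A *plateau* of $z$ is a connected component of the graph in which only the edges with $z_i=z_j$ are retained. To *flatten* $x$ along $z$ is to replace its samples, on each plateau of $z$, by their maximum. Finally, let $x^{i\leftarrow j}$ be the vector obtained from $x$ by overwriting $x_i$ with $x_j$. The condition of interest is

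$$R(x^{i\leftarrow j})+R(x^{j\leftarrow i})\le 2R(x).\tag{4}$$

A coordinatewise sum $\sum_i\phi(x_i)$ satisfies (4) with equality, so adding one to $R$ preserves (4).

**Proposition 1.** Fix a weighted graph and an admissible $R$.

(a) Suppose (4) holds for every $x$ and every edge $\{i,j\}$ such that no common neighbor $k$ of $i$ and $j$ has $x_k$ strictly between $x_i$ and $x_j$. Then, for every $y$, flattening any point of $T(\hat z)$ along $\hat z$ gives a global minimizer of $C_y$. Moreover, all global minimizers lie in $T(\hat z)$.

(b) Suppose $R$ is real-valued and violates (4) at some $x$ and some edge $\{i,j\}$, where no sample of $x$ lies strictly between $x_i$ and $x_j$. Then there is an lsc function $\phi:\mathbb R\to[0,\infty]$, $\phi\not\equiv\infty$, such that the procedure is not exact for the penalty $R+\sum_n\phi(x_n)$. □

After proving this result, we show in Section 2.3 that the two parts meet for the main classes of penalties.

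### 2.1. Preliminaries

Fix an orientation of each edge, and let $e_i$ denote the $i$th unit vector. The problem in step (i) is strictly convex. By its optimality condition, $z$ is the output for $y$ if and only if

$$y=z+\sum_{\{i,j\}\in E}w_{ij}u_{ij}(e_i-e_j)\tag{5}$$

for some $u_{ij}\in[-1,1]$ with $u_{ij}=\operatorname{sgn}(z_i-z_j)$ whenever $z_i\ne z_j$.

**Definition 1.** A vector $x$ *follows* $z$ if $z_i\ge z_j$ implies $x_i\ge x_j$ for every ordered pair of neighbors $i,j$.

The next lemma restates the subdifferential inclusion used in [1, 17] as an identity between costs. In this form it does not require convexity.

**Lemma 1.** Let $y,z,u$ satisfy (5), and put

$$\Gamma(x)=\sum_{\{i,j\}\in E}w_{ij}\big(|x_i-x_j|-u_{ij}(x_i-x_j)\big).\tag{6}$$

Then $C_y-Q_z-\Gamma$ is constant on the set where $R$ is finite. Also, $\Gamma\ge0$, and $\Gamma(x)=0$ if $x$ follows $z$. If some point of $T(z)$ follows $z$, then

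$$\operatorname{argmin}C_y=\{x\in T(z):\Gamma(x)=0\}.\tag{7}$$

*Proof.* By (5), $\Gamma(x)=\mathrm{TV}(x)-\langle y-z,x\rangle$. Expanding the squares gives

$$C_y=Q_z+\Gamma+\tfrac12\|y\|_2^2-\tfrac12\|z\|_2^2.$$

Each term of (6) is non-negative. If $x$ follows $z$, then on each edge either $x_i=x_j$ or $u_{ij}=\operatorname{sgn}(x_i-x_j)$, so each term vanishes. A point of $T(z)$ that follows $z$ therefore minimizes $Q_z$ and $\Gamma$ simultaneously, which gives (7). □

### 2.2. Proof of Proposition 1

Part (a) is a consequence of Lemma 1 and the following fact.

**Lemma 2.** Under the hypothesis of Prop. 1(a), let $z\in\mathbb R^N$ and $x\in T(z)$. Then the flattening of $x$ along $z$ belongs to $T(z)$ and follows $z$.

*Proof.* Call an ordered pair of neighbors $(i,j)$ *bad* if $x_i<x_j$ and $z_i\ge z_j$. If bad pairs exist, take one with $x_j-x_i$ smallest. No common neighbor $k$ satisfies $x_i<x_k<x_j$, since otherwise $(i,k)$ or $(k,j)$ would be a bad pair with a smaller difference. Hence (4) applies, and expanding the quadratic terms gives

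$$Q_z(x^{i\leftarrow j})+Q_z(x^{j\leftarrow i})-2Q_z(x)\le-(x_j-x_i)(z_i-z_j)\le0.\tag{8}$$

The left side is non-negative because $x$ minimizes $Q_z$. It follows that $z_i=z_j$ and $x^{i\leftarrow j}\in T(z)$.

Replace $x$ by $x^{i\leftarrow j}$ and repeat. Each step raises one sample to a value already present on its plateau. Thus the process terminates, and the maximum on each plateau never changes. The final vector lies in $T(z)$ and has no bad pair, so it follows $z$. In particular it is constant on each plateau, and so it is the flattening of the initial vector. □

We turn to part (b). Let $a_1<\dots<a_r$ be the values taken by $x$, and let $d$ be the smallest gap between them. We may assume $x_i=a_l$ and $x_j=a_{l+1}$. Put $\beta=x_j-x_i$, $x'=x^{i\leftarrow j}$ and $x''=x^{j\leftarrow i}$. Let $\bar x$ be $x$ with samples $i$ and $j$ exchanged. Consider

$$D(\theta)=\min\{R(x')-\theta\beta,\ R(x'')+\theta\beta\}-\min\{R(x),R(\bar x)\}.$$

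This function is continuous and tends to $-\infty$ as $|\theta|\to\infty$. Its maximum is positive because (4) fails. We can therefore fix $\theta$ with

$$0<D(\theta)<w_{ij}\beta.\tag{9}$$

Choose $H>2|\theta|$ so large that $Hd/2$ exceeds the oscillation of $R$ on the finite grid $\{a_1,\dots,a_r\}^N$. Let $\phi=\infty$ outside $\{a_1,\dots,a_r\}$. On this set, choose $\phi\ge0$ so that $\omega(t)=t^2/2+\phi(t)$ satisfies

$$\frac{\omega(a_{k+1})-\omega(a_k)}{a_{k+1}-a_k}=(k-l)H,\qquad 1\le k<r.$$

Set $z_i=z_j=\theta$. For $n\ne i,j$, set $z_n=(k-l-\frac12)H$, where $x_n=a_k$. For the rest of the proof, $Q_z$, $T$ and $C_y$ refer to the penalty with $\phi$ added. On the grid, up to a constant,

$$Q_z(v)=\sum_n\big(\omega(v_n)-z_nv_n\big)+R(v).$$

If $n\ne i,j$ and $v_n\ne x_n$, moving $v_n$ to $x_n$ lowers the sum by at least $Hd/2$. If $n\in\{i,j\}$ and $v_n\notin\{a_l,a_{l+1}\}$, moving $v_n$ to the nearer of these two values does the same. Either move lowers $Q_z$, so $T(z)\subset\{x,\bar x,x',x''\}$. Since $\omega(a_l)=\omega(a_{l+1})$, the values of $Q_z$ at these four points are, up to a common constant,

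$$R(x),\quad R(\bar x),\quad R(x')-\theta\beta,\quad R(x'')+\theta\beta.$$

By (9), $T(z)\subset\{x,\bar x\}$, and the better of $x',x''$ exceeds $\min Q_z$ by exactly $D(\theta)$.

Now define $y$ by (5), taking $u=0$ on the edges where $z$ is constant. Then $\hat z=z$. Both $x'$ and $x''$ follow $z$, so $\Gamma$ vanishes at them. On the other hand, $\Gamma(x)$ and $\Gamma(\bar x)$ are at least $w_{ij}\beta$. By (9) and Lemma 1, one of $x',x''$ has a smaller cost $C_y$ than every point of $T(\hat z)$. This proves (b). □

### 2.3. The Condition on $R$

First, the convexity hypothesis of [1] can be dropped altogether.

**Corollary 1.** Let $\phi:\mathbb R\to(-\infty,\infty]$ be lsc, $\phi\not\equiv\infty$, with $\phi(t)+\alpha t^2/2$ bounded below for some $\alpha<1$. For each $s\in\mathbb R$, let $T_\phi(s)$ be any minimizer of $\frac12(s-t)^2+\phi(t)$. On every weighted graph, the vector $(T_\phi(\hat z_i))_i$ is a global minimizer of (1) for $R(x)=\sum_i\phi(x_i)$.

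*Proof.* This vector lies in $T(\hat z)$ and is constant on the plateaus of $\hat z$, so Prop. 1(a) applies. □

This covers $\ell_0$, $\ell_q$ for $0<q<1$, and the log and SCAD penalties with unrestricted parameters. It also contains the rounding result mentioned in the Introduction.

Many non-separable penalties satisfy (4) for all pairs $i,j$. Prop. 1(a) applies, on every graph, to any admissible non-negative combination of the following.

- *Concave functions of coordinatewise sums*, such as $\ln(1+\|x\|_1)$ or $\|x\|_0\ln(eN/\|x\|_0)$. The value of each sum at $x$ is the average of its values at the two copies, and (4) follows from concavity.
- *Sorted penalties* $\sum_k\int_0^{|x|_{(k)}}g_k(t)\,dt$, where $|x|_{(1)}\ge\dots\ge|x|_{(N)}$ and $g_1\ge\dots\ge g_N\ge0$. These include the sorted MCP, log and $\ell_q$ penalties of [4, 6]. Such a penalty equals $\int_0^\infty\sum_{k\le n_t}g_k(t)\,dt$, where $n_t=\#\{i:|x_i|>t\}$. The integrand is a concave function of the coordinatewise sum $n_t$.
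- *All-pairs penalties* $\sum_{k<l}\psi(|x_k-x_l|)$, for any real-valued $\psi\ge0$ with $\psi(0)=0$. Here the right side of (4) exceeds the left by $2\psi(|x_i-x_j|)$.

To state the sharpness of (4), call a real-valued admissible $R$ *stable* on a weighted graph if the procedure is exact for $R+\sum_n\phi(x_n)$ for every lsc $\phi:\mathbb R\to[0,\infty]$, $\phi\not\equiv\infty$.

**Corollary 2.**

(i) Suppose that the graph is complete, or that $R$ is permutation invariant and $E\ne\emptyset$. Then $R$ is stable if and only if (4) holds for all $x,i,j$ such that no sample of $x$ lies strictly between $x_i$ and $x_j$.

(ii) On a chain with $N\ge4$, let $R(x)=\sum_i\psi(x_{i+1}-x_i)$, where $\psi:\mathbb R\to[0,\infty)$ is lsc and $\psi(0)=0$. Then $R$ is stable if and only if $\psi(s+t)\le\psi(s)+\psi(t)$ for all $s,t$.

*Proof.* (i) Assume the condition. It persists when $\phi$ is added. Lemma 2, applied to the complete graph, gives a point of $T(\hat z)$ that follows $\hat z$ on every graph, and Lemma 1 applies. The converse is Prop. 1(b). In the permutation invariant case, we first permute the violating pair onto an edge.

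(ii) Write $d_i=x_{i+1}-x_i$. At the edge $\{i,i+1\}$, the right side of (4) minus the left side is

$$\big[\psi(d_{i-1})+\psi(d_i)-\psi(d_{i-1}+d_i)\big]+\big[\psi(d_i)+\psi(d_{i+1})-\psi(d_i+d_{i+1})\big].$$

At an end of the chain, the bracket with a missing difference is replaced by $\psi(d_i)$. Thus subadditivity implies (4), and Prop. 1(a) applies. If subadditivity fails for $s,t$, with $|s|\le|t|$ say, apply Prop. 1(b) to $x=(0,0,s,s+t,\dots,s+t)$ and the edge $\{2,3\}$. □

## 3. A DICHOTOMY FOR HISTOGRAM PENALTIES

We now fix a single penalty and ask what can be done when the two steps fail. The *histogram* of $x\in\mathbb R^N$ is the probability measure $\mu_x=\frac1N\sum_i\delta_{x_i}$. A *histogram penalty* is given, for all $N$ at once, by

$$R(x)=N\,G(\mu_x).\tag{10}$$

We require that $G$ takes values in $[0,\infty]$, is finite at some point mass, and is weakly lsc. The last condition means that $G(\mu)\le\liminf G(\mu_l)$ whenever histograms $\mu_l$ converge weakly to a histogram $\mu$. Such an $R$ is admissible for every $N$. Examples are $\sum_i\phi(x_i)$ for lsc $\phi\ge0$, $\phi\not\equiv\infty$, and the constraint that at most a given fraction of the samples be non-zero.

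Say that $x$ *keeps the ties* of $z$ if $z_i=z_j$ implies $x_i=x_j$ for all $i,j$. Say that $G$ *keeps ties* if, for every $N$ and every $z\in\mathbb R^N$, some point of $T(z)$ keeps the ties of $z$. This property does not involve a graph.

**Proposition 2.** Let $R$ be a histogram penalty.

(a) Suppose $G$ keeps ties. Then the two step procedure is exact on every weighted graph, and any point of $T(\hat z)$ that keeps the ties of $\hat z$ is a global minimizer. For rational $y$ and weights, a permutation that sorts a global minimizer can be found in polynomial time.

(b) Suppose $G$ does not keep ties. Then the procedure fails to be exact on some chain. Moreover, for every fixed $\gamma>0$, it is NP-hard, given a graph with rational weights and a rational $y$, to find a permutation that sorts some $x$ with

$$C_y(x)\le\min C_y+N^{1-\gamma}.\tag{11}$$

This holds even if all $|y_i|$ and all weighted degrees $\sum_jw_{ij}$ are bounded by a constant depending only on $G$. □

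In particular, computing an $x$ that satisfies (11) is NP-hard in case (b). Asking only for the order of the samples lets both parts hold without any assumption on the computability of $G$.

### 3.1. Preliminaries

In the *set splitting* problem, one is given a finite set $U$ and a non-empty family $\mathcal A$ of three-element subsets. The question is whether there is a *splitting*, that is, a subset of $U$ that meets each triple in one or two elements. This problem is NP-complete [7, problem SP4]. (The version in [7] also allows pairs. A pair $\{a,b\}$ can be replaced by the triples $\{a,b,c_k\}$, $k=1,2,3$, and $\{c_1,c_2,c_3\}$, with new elements $c_k$.)

The difficulty in the reduction is that we know almost nothing about the values a minimizer takes. We therefore need a function that is minimized at all levels of a signal simultaneously. Part (iii) of the next lemma provides this.

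**Lemma 3.** Let $m=|U|+3|\mathcal A|$. One can construct in polynomial time multilinear polynomials $h(\xi)$ and $f(\xi,p)$, where $\xi\in\mathbb R^m$ and $p\in\mathbb R$, with integer coefficients, degree at most two, and the following properties.

(i) On the unit cube, $f\ge\min(p,1-p)\,h\ge0$. Also, $f$ vanishes at $(0,\dots,0)$ and $(1,\dots,1)$, and the absolute values of its coefficients sum to at most $16m$.

(ii) From a rational $\xi\in[0,1]^m$ with $h(\xi)<1$, a splitting can be computed in polynomial time.

(iii) If a splitting exists, the $m+1$ variables can be raised continuously from $0$ to $1$, one after another, with $f=0$ throughout.

*Proof.* Take a variable $\xi_a$ for each $a\in U$, and auxiliary variables $\xi_{A,1},\xi_{A,2},\xi_{A,3}$ for each triple $A$. Put

$$L_A=\sum_{a\in A}\xi_a-\xi_{A,1}-\xi_{A,2}-\xi_{A,3}.$$

Let $h_0$ be obtained from $\sum_AL_A(L_A-1)$ by replacing the square of each variable by the variable itself. At a vertex of the cube, $h_0$ is a non-negative integer, and it vanishes exactly when all $L_A\in\{0,1\}$. Being multilinear, $h_0$ is non-negative on the whole cube. Define

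$$h_1=\sum_A(1-\xi_{A,1}),\qquad h_2=\sum_A(\xi_{A,2}+\xi_{A,3}),$$

$$h=h_0+h_1+h_2,\qquad f=h_0+p\,h_1+(1-p)\,h_2.\tag{12}$$

The inequalities and the two zeros in (i) follow directly. The absolute values of the coefficients sum to at most $(42+2+4)|\mathcal A|\le16m$.

For (ii), we use the standard rounding of multilinear polynomials [2]. Since $h$ is affine in each variable, the variables can be moved to $0$ or $1$, one at a time, without increasing $h$. At the resulting vertex, $h$ is a non-negative integer less than $1$, so $h_0=h_1=h_2=0$. Hence $\sum_{a\in A}\xi_a=L_A+1\in\{1,2\}$ for every $A$, which gives a splitting.

For (iii), let $U_1$ be a splitting, and raise the variables in the following order.

1. Raise the $\xi_a$ with $a\in U_1$, one by one. After each, raise $\xi_{A,1}$ for every triple $A$ whose first raised element is $a$.
2. Raise $p$.
3. Raise $\xi_{A,2}$ for every triple with two elements in $U_1$.
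4. Raise the remaining $\xi_a$, one by one. After each, raise the next auxiliary variable of every triple containing $a$.

Within each triple, elements and auxiliary variables alternate, starting with an element. So $h_0=0$ at every vertex visited. In addition, $h_2=0$ at the vertices visited with $p=0$, and $h_1=0$ at those with $p=1$. Thus $f$ vanishes at all these vertices. It is affine on the segment between two consecutive vertices, so it vanishes there too. □

### 3.2. Proof of Proposition 2

**Part (a).** Let $x\in T(\hat z)$ keep the ties of $\hat z$. If $\hat z_i>\hat z_j$ and $x_i<x_j$, exchanging $x_i$ and $x_j$ would leave $R$ unchanged and lower the quadratic term of $Q_{\hat z}$. Hence $x$ follows $\hat z$ on the complete graph. By Lemma 1, $x$ minimizes $C_y$. Every permutation that sorts $\hat z$ also sorts $x$, and $\hat z$ is computable in polynomial time by parametric maximum flow [9, 3].

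**Part (b): failure on a chain.** There is a $z^0\in\mathbb R^n$ whose ties are kept by no point of $T(z^0)$. By permutation invariance, we may assume that $z^0$ is sorted. For each $\lambda_1>0$, define $y$ from $z^0$ by (5), with $u=0$ on the ties, so that $\hat z=z^0$.

Let $v$ be a constant vector with $R(v)<\infty$, and note that $\Gamma(v)=0$. If some $x\in T(z^0)$ minimizes $C_y$, then Lemma 1 and $Q_{z^0}\ge0$ give

$$\lambda_1\sum_{i:\ z^0_i=z^0_{i+1}}|x_i-x_{i+1}|\le\Gamma(x)\le Q_{z^0}(v).$$

The sum on the left is continuous and positive on the compact set $T(z^0)$. So the inequality is impossible for large $\lambda_1$.

**Part (b): near-minimizers are spread out.** Let $Z_1,\dots,Z_r$ be the level sets of $z^0$. Let $q$ be the minimum of $Q_{z^0}/n$, and let $q'$ be its minimum over the vectors that are constant on each $Z_k$. Both minima are attained, so $q<q'<\infty$.

Keep the sets $Z_k$ fixed and vary the values of $z^0$ on them. Each of $q,q'$ is then a quadratic function plus a finite infimum of affine functions, and is therefore continuous. After a small perturbation, we may assume that $z^0$ is rational and still $q<q'$. Put $\delta=(q'-q)/2$.

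For a positive integer $M$, let $N=nM$, and let $z\in\mathbb R^N$ be obtained by repeating each sample of $z^0$ $M$ times. The set $Z_k$ becomes a *block* $B_k$ of size $M|Z_k|$. Repeating a fixed point of $T(z^0)$ in the same way gives a vector $x^\circ$ with $Q_z(x^\circ)=Nq$, by (10). The samples of $x^\circ$ lie in an interval whose length $\Delta\ge1$ does not depend on $M$.

**Lemma 4.** There is an integer $\kappa\ge3$, independent of $M$, with the following property. If $Q_z(x)\le N(q+\delta)$, then there are a block $B_k$ and an interval $I$ of length $1/\kappa$ such that

$$\frac1\kappa\le\frac{\#\{i\in B_k:x_i>t\}}{|B_k|}\le1-\frac1\kappa\qquad\text{for all }t\in I.\tag{13}$$

*Proof.* Otherwise, each $\kappa\ge3$ has a counterexample $x^\kappa$, for some $M$. Let $F_k(t)$ be the fraction in (13) for $x^\kappa$, and let $v_k^\kappa$ be a median of $x^\kappa$ on $B_k$. The function $F_k$ is non-increasing. It is at most $1/2$ to the right of the median and at least $1/2$ to the left. Since (13) fails on the open intervals of length $1/\kappa$ on both sides of the median,

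$$F_k(v_k^\kappa+1/\kappa)<1/\kappa,\qquad F_k(v_k^\kappa-1/\kappa)>1-1/\kappa.$$

So all but a fraction $2/\kappa$ of the samples in $B_k$ are within $1/\kappa$ of $v_k^\kappa$.

Let $\zeta_k$ be the value of $z$ on $B_k$. At least $M/2$ samples in $B_k$ are at distance at least $|v_k^\kappa-\zeta_k|$ from $\zeta_k$. As $G\ge0$, this gives $(v_k^\kappa-\zeta_k)^2\le4n(q+\delta)$.

Pass to a subsequence along which all the medians converge. Let $v\in\mathbb R^n$ take the $k$th limit as its value on $Z_k$. Then $\mu_{x^\kappa}$ converges weakly to $\mu_v$. Discarding the exceptional samples also shows that

$$\liminf_\kappa\frac1N\|z-x^\kappa\|_2^2\ge\frac1n\|z^0-v\|_2^2.$$

Since $G$ is weakly lsc, we obtain $q'\le Q_{z^0}(v)/n\le q+\delta$, a contradiction. □

**Part (b): the reduction.** Fix a rational $c$ and an integer $c_1$ with

$$0<c\le\frac{\delta}{64\kappa^2n^2\Delta},\qquad c_1>\max\Big(\frac2\delta,\ \frac{2\kappa^2}{c}\Big).$$

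These constants, like $z^0$ and $\kappa$, depend only on $G$. Given an instance of set splitting, take $m,f,h$ from Lemma 3 and set

$$s=(c_1m^3)^{\lceil1/\gamma\rceil},\qquad M=2\kappa ms,\qquad\tau=cN/m^3.$$

Then $N=nM$ is polynomial in $m$, and $N/s=2\kappa nm$. Since $N^\gamma\ge c_1m^3$, we have

$$N^{1-\gamma}\le\delta N/2,\qquad N^{1-\gamma}<\tau/(2\kappa^2).\tag{14}$$

In each block, assign a group of $s$ samples to each of the $m$ variables in $\xi$, with the groups disjoint. They occupy at most a fraction $1/(2\kappa)$ of the block. The remaining samples, of which there are at least $s$, form the group of $p$. For $x\in\mathbb R^N$, let $(\xi^k(t),p^k(t))$ list the fraction of samples with $x_i>t$ in each group of $B_k$. Define

$$P(x)=\sum_k\int_{\mathbb R}f\big(\xi^k(t),p^k(t)\big)\,dt.\tag{15}$$

By Lemma 3(i), $P$ is finite and non-negative.

Let $\sigma_i\in\{0,1\}$ indicate whether $x_i>t$. Using $2\sigma_i\sigma_j=\sigma_i+\sigma_j-|\sigma_i-\sigma_j|$, we can write the integrand for each block as

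$$\sum_ib_i\sigma_i+\sum_{i<j}d_{ij}|\sigma_i-\sigma_j|,\qquad|b_i|\le\frac{16m}s,\quad|d_{ij}|\le\frac{8m}{s^2},$$

with rational coefficients. Here and below, pairs $i<j$ lie in a common block. The $b_i$ sum to zero on each block, because $f(1,\dots,1)=0$. Integrating over $t$ therefore gives

$$P(x)=\langle b,x\rangle+\sum_{i<j}d_{ij}|x_i-x_j|.$$

Some $d_{ij}$ may be negative. We offset them by a complete graph on each block, in the spirit of the complementation used for minimum bisection in [8]. Put $K=16m/s^2$ and $W(x)=K\sum_{i<j}|x_i-x_j|$. The fused lasso instance is

$$y=z-\tau b,\qquad w_{ij}=\tau(K+d_{ij})>0,\tag{16}$$

with no edges between different blocks. It can be written down in polynomial time. It has the stated bounds, since

$$\tau|b_i|\le32c\kappa n,\qquad\sum_jw_{ij}\le2\tau KN=128c\kappa^2n^2.$$

Up to an additive constant, which we drop, its cost is

$$C_y(x)=Q_z(x)+\tau W(x)+\tau P(x).\tag{17}$$

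The terms $Q_z$ and $W$ are unchanged when samples are permuted within blocks.

**Part (b): recovering a splitting.** Suppose that a splitting exists. We claim that *every* $x\in\mathbb R^N$ can be permuted within blocks so that $P=0$. In each block, list the groups in the order of Lemma 3(iii), and distribute the values of that block to them in decreasing order. For every $t$, the samples above $t$ then fill an initial run of groups and part of the next one. So $(\xi^k(t),p^k(t))$ lies on the path of Lemma 3(iii), and the integrand in (15) vanishes. This proves the claim.

Applying the claim to $x^\circ$ yields

$$\min C_y\le Nq+\tau KN^2\Delta/2=N(q+32c\kappa^2n^2\Delta)\le N(q+\delta/2).$$

Now let $x$ satisfy (11). By (14) and (17), $Q_z(x)\le N(q+\delta)$, so Lemma 4 supplies a block $B_k$ and an interval $I$. Applying the claim to $x$ itself gives $\min C_y\le C_y(x)-\tau P(x)$. Hence, by (11) and (14),

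$$P(x)<\frac1{2\kappa^2}.\tag{18}$$

The group of $p$ omits at most a fraction $1/(2\kappa)$ of $B_k$. Thus (13) implies $\min(p^k(t),1-p^k(t))\ge1/(2\kappa)$ on $I$. By Lemma 3(i),

$$P(x)\ge\frac1{2\kappa}\int_Ih\big(\xi^k(t)\big)\,dt.$$

Since $I$ has length $1/\kappa$, (18) forces $h(\xi^k(t))<1$ for some $t$.

Given a permutation that sorts $x$ in decreasing order, the set $\{i\in B_k:x_i>t\}$ is an initial segment of $B_k$. We examine all initial segments of all blocks, compute their group fractions, and apply Lemma 3(ii) whenever $h<1$. This takes polynomial time, and it produces a splitting exactly when one exists. A polynomial time algorithm for the task in (b) would therefore decide set splitting. □

### 3.3. The Condition on $G$

If $T(z)$ is a single point, that point keeps the ties of $z$, by symmetry. This is the situation in [1, 17]. The proof of part (a) uses only permutation invariance, so it recovers those results as well. Among non-convex penalties, the dividing line can often be found explicitly.

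**Corollary 3.**

(i) Let $R$ be a real-valued histogram penalty. If the condition of Corollary 2(i) holds for every $N$, then $R$ is stable on every weighted graph. Otherwise there is a fixed $\phi$ for which the problem with penalty $R+\sum_i\phi(x_i)$ is NP-hard.

(ii) Let $R(x)=Ng(\|x\|_0/N)$, where $g:[0,1]\to[0,\infty)$ is non-decreasing and left-continuous. If $g$ is concave, the procedure is exact on every weighted graph. Otherwise the problem is NP-hard.

*Proof.* (i) The first statement is Corollary 2(i). If the condition fails, Prop. 1(b) gives a $\phi$ for which the procedure is not exact. The map $\mu\mapsto G(\mu)+\int\phi\,d\mu$ is weakly lsc by the portmanteau theorem, so it defines a histogram penalty. It cannot keep ties, by Prop. 2(a), and Prop. 2(b) applies.

(ii) The map $\mu\mapsto\mu(\mathbb R\setminus\{0\})$ is weakly lsc, so $R$ is a histogram penalty. The concave case was covered in Section 2.3. If $g$ is not concave, monotonicity and left-continuity give rationals $a<b$ with

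$$g\Big(\frac{a+b}2\Big)<\frac{g(a)+g(b)}2.$$

Define $t>0$ by $(b-a)t^2/2=g(b)-g(a)$. Choose $N$ so that $aN$ and $(b-a)N/2$ are integers. Let $z$ have $aN$ samples equal to $H$, $(b-a)N$ samples equal to $t$, and the rest zero, where $H>t$ and $H^2/2>Ng(1)$.

Every point of $T(z)$ is non-zero where $z=H$. If it keeps ties, then it is either zero everywhere or non-zero everywhere on the set where $z=t$. In both cases $Q_z\ge Ng(b)$ at that point. However, starting from $z$ and zeroing half of the samples equal to $t$ costs

$$N\Big[g\Big(\frac{a+b}2\Big)+\frac{g(b)-g(a)}2\Big]<Ng(b).$$

So $G$ does not keep ties, and Prop. 2(b) applies. □

## 4. EXAMPLES

**Example 1.** This example shows why a rule for choosing within $T(\hat z)$ is needed. Take $N=2$, $\lambda_1=1$, $R=2\|\cdot\|_0$ and $y=(3,1)$. Then $\hat z=(2,2)$ and $T(\hat z)=\{0,2\}^2$. The cost $C_y$ equals $5$ at $(0,0)$, $(2,2)$ and $(2,0)$. These are exactly the minimizers described by (7). The remaining point $(0,2)$ has cost $9$, and flattening turns it into the minimizer $(2,2)$.

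**Example 2.** Now impose sparsity as the constraint $\|x\|_0\le\rho N$, with $0<\rho<1$ fixed. For $z=(1,\dots,1)$ and $N\ge1/\rho$, the only feasible vector that keeps ties is $0$, and it is not in $T(z)$. So the constrained problem falls under Prop. 2(b), whereas the $\ell_0$-penalized problem is solved by hard thresholding $\hat z$.

The failure can be seen with $N=2$, $\rho=1/2$, $\lambda_1=1$ and $y=(2,2)$. The two steps return $(2,0)$ or $(0,2)$, with cost $4$, while $(1,0)$ has cost $7/2$.

**Example 3.** On the chain, let

$$R(x)=\lambda_2\|x\|_0+\lambda_3\,\#\{i:x_i\ne x_{i+1}\},\qquad\lambda_2,\lambda_3\ge0.$$

This penalty is neither separable nor permutation invariant, but it satisfies (4) by the proof of Corollary 2(ii). By Prop. 1(a), it suffices to minimize $Q_{\hat z}$ over vectors that are constant on the $J$ plateaus of $\hat z$.

On any segment, the best constant is either $0$ or the mean of $\hat z$, and its cost is available from cumulative sums. The optimal partitioning recursion [10] therefore completes step (ii) in $O(N+J^2)$ operations. Step (i) takes $O(N)$ operations [12]. Thus (1) is minimized globally in $O(N+J^2)$ operations, with non-convex terms on both the samples and their differences. This is consistent with the remark in [1] that a non-convex penalty on the differences defeats their procedure, since step (ii) here is not coordinatewise.

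## 5. CONCLUSION

The two step solution of the fused lasso does not depend on convexity of the cost. The inequality (4) suffices for it. For permutation invariant penalties, complete graphs, and difference penalties on the chain, the inequality also characterizes the penalties that can be combined with any coordinatewise term. For histogram penalties, any failure of the two steps makes the problem NP-hard, even to approximate.

Three limits should be noted. First, exactness reduces (1) to the evaluation of $T$, which can itself be difficult for a non-separable penalty. Second, for general penalties on incomplete graphs, the conditions in the two parts of Prop. 1 need not coincide. Third, the graphs in (16) are dense, and we do not know whether the same dichotomy holds on two-dimensional grids.
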